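# A Sharp Sample Size Threshold for Robust Convex Regression with the L₂ Criterion under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations multivariate convex regression with the L₂ criterion needs when the precision is estimated jointly with the fit. Suppose the covariates are standard Gaussian in dimension $d\to\infty$, the noise is Gaussian, and the regression function is affine. If the precision is unrestricted, the estimator goes from almost never existing to almost always existing at $n=\{(c_*+o(1))d\}^{d/4}$, where $c_*\approx0.594$. Below this threshold, with high probability it exists for no response vector at all. For affine and radial quadratic regression functions we find the limiting breakdown point of the precision. For convex regression functions of bounded variance, the estimator is consistent exactly when $n^{4/d}/d\to\infty$. These results come with a limit theorem in geometric probability: among $n=\{d/(8s^2)\}^{d/4}$ Gaussian points, the largest subset in convex position contains a proportion $2\Phi(s)-1+o_P(1)$ of the points.

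## 1 Introduction

Convex regression estimates a function from a shape assumption alone. Its least squares version needs no smoothing parameter, but it is sensitive to outliers. Chi and Chi (2022) obtain robust versions of this and other structured regression methods by minimizing the L₂ criterion of Scott (2001) jointly over the fit and a precision parameter. The minimizer is called the L₂E. They illustrate convex regression with one covariate and suggest that several covariates can be treated in the same way. They also report no practical difficulty in removing the upper bound on the precision.

We determine how far these two suggestions extend. In the first three contributions below, the covariates and the noise are standard Gaussian and $n,d\to\infty$.

1) For affine and radial quadratic regression functions, we find the limiting proportion of observations that a convex function can fit exactly. We also find the limiting proportion of covariates in a largest subset in convex position (Theorem 1).

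2) In the same model, we deduce a sharp threshold for the existence of the L₂E and the limiting breakdown point of its precision (Corollary 1).

3) For convex regression functions of bounded variance, we show that the L₂E is consistent if $n^{4/d}/d\to\infty$. If this ratio stays bounded, no stationary point is consistent, whether or not the precision is capped (Theorem 2).

4) We show that a lower bound of the form $(cd)^{d/4}$ on the sample size needed for existence holds for every log-concave design (Proposition 2).

Section 2 sets up the estimator and the model. Section 3 states the main results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the supplementary material that follows.

### 1.1 Related Work

The L₂E belongs to the density power divergence family of Basu et al. (1998). The constant $1/\sqrt8$ below already appears in their breakdown calculation for the normal location and scale model. Liu et al. (2023) speed up the algorithm of Chi and Chi (2022) and remove the constraints on the precision. Our results concern the objective function, so they apply to both algorithms. Their form resembles the phase transition of Candès and Sur (2020) for the existence of the logistic maximum likelihood estimate, although that transition occurs when $n$ is proportional to $d$. Two other lines of work are closer to our proofs.

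#### 1.1.1 Convex regression and empirical measures of convex sets

Kur et al. (2019) analyze bounded convex regression by passing to level sets, an idea that we also use. For log-concave designs they bound the expected discrepancy of the empirical measure over convex sets by $C_d\,n^{-2/(d+1)}$. Kur et al. (2024) show that convex least squares can be rate suboptimal when $d\ge5$. These results concern rates in fixed dimension. In our regime $n^{-2/d}$ has order $d^{-1/2}$, so the dependence of the constants on $d$ decides the answer. We obtain the exact constant.

#### 1.1.2 Random points in convex position

Ambrus and Bárány (2009) study longest convex chains among random points in the plane. In high dimension, Chen et al. (2017) show that $2^{d/500}$ Gaussian points are in convex position with high probability. They also show that $d^{O(d)}$ labeled points suffice to refute the convexity of a set that is a constant distance from convex. Bonnet et al. (2019) show that the convex hull of a Gaussian sample captures almost all Gaussian mass once $n\ge e^{(1/2+\delta)d}$. From then on, a vanishing proportion of the points are vertices of the hull.

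A robust estimator differs because it may disregard observations. The relevant quantity is therefore the largest *subset* in convex position, which turns out to contain almost the whole sample far beyond $e^{d/2}$. To our knowledge, neither its limit law nor the sharp threshold has appeared in the literature.

## 2 Robust convex regression with the L₂ criterion

Given covariates $X_1,\dots,X_n\in\mathbb R^d$, let

$$\mathcal C=\{(f(X_1),\dots,f(X_n)): f:\mathbb R^d\to\mathbb R\text{ is convex}\}.$$

A vector $\beta$ lies in $\mathcal C$ exactly when there are vectors $g_i$ with $\beta_j\ge\beta_i+\langle g_i,X_j-X_i\rangle$ for all $i,j$. Thus $\mathcal C$ is a polyhedral cone, and its coordinate projections are closed.

For responses $y_1,\dots,y_n$, the objective of Chi and Chi (2022) can be written as

$$h(\beta,\tau)=\sqrt{\frac2\pi}\;\tau\Big\{\alpha-\frac1n\sum_{i=1}^n w_\tau(y_i-\beta_i)\Big\},\qquad w_\tau(r)=e^{-\tau^2r^2/2},\qquad \alpha=\frac1{\sqrt8}.\tag{1}$$

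Unless we specify a range for $\tau$, an L₂E is a minimizer of $h$ over $\mathcal C\times(0,\infty)$. A feasible point is *stationary* if the derivative of $h$ is nonnegative in every feasible direction. The convergence guarantee in Proposition 2 of Chi and Chi (2022) concerns such points.

Define the interpolation number

$$I_n=\max_{\beta\in\mathcal C}\#\{i:\beta_i=y_i\}.$$

A finite set is in *convex position* if each of its points is a vertex of its convex hull. Let $V_n$ be the size of the largest subset of the covariates in convex position. For each point of such a subset, some affine function takes a prescribed value there and arbitrarily negative values at the other points. Taking the maximum of these functions shows that

$$I_n\ge V_n\quad\text{for every response vector.}\tag{2}$$

### 2.1 Regression model formulation

We assume that

$$y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim N(0,\mathrm I_d),\qquad\varepsilon_i\sim N(0,1),\tag{3}$$

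where all the $X_i$ and $\varepsilon_i$ are independent, and $f_0$ is convex and may depend on $d$. Other nondegenerate Gaussian designs and noise levels reduce to this case by an affine change of covariates and a rescaling of the response.

All limits are taken as $d\to\infty$ and $n=n(d)\to\infty$ with

$$s_{n,d}:=\sqrt{d/8}\;n^{-2/d}\longrightarrow s\in[0,\infty].\tag{4}$$

Equivalently, $n=\{d/(8s_{n,d}^2)\}^{d/4}$. Every sequence has a subsequence satisfying (4). With $\Phi$ the standard normal distribution function, we write

$$T(x)=\frac{\|x\|^2-d}{\sqrt{2d}},\qquad\Psi(s)=2\Phi(s)-1.$$

The variable $T(X_1)$ has mean zero and variance one, and it is asymptotically normal. The function $\Psi$ is concave on $[0,\infty)$.

## 3 Sample size thresholds

### 3.1 How many observations a convex function can fit

**Theorem 1.** *Assume (3) and (4). Then $V_n/n\to\Psi(s)$ in probability. If $f_0-\kappa T$ is affine for a fixed $\kappa\ge0$, then*

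$$\frac{I_n}{n}\longrightarrow\Psi\big(s\sqrt{1+\kappa^2}\big)\quad\text{in probability.}$$

The proof occupies Sections S1–S4. The parameter $\kappa^2$ is the signal-to-noise ratio of the curved part of $f_0$. Curvature makes the noise easier to fit, because a strictly convex function can absorb perturbations and remain convex.

### 3.2 Existence and breakdown

Say that $m$ replacements *break down the precision* if changing at most $m$ responses can make the L₂E fail to exist, or can move its precision outside every compact subset of $(0,\infty)$. The breakdown point $\mathrm{BP}_n$ is the smallest such $m\ge0$, divided by $n$.

**Proposition 1.** *For any data, an L₂E exists if $I_n<\alpha n$, and $\inf h=-\infty$ otherwise. Moreover,*

$$\mathrm{BP}_n=\frac1n\max\{0,\lceil\alpha n\rceil-I_n\}.$$

Let $s_*\approx0.4587$ solve $\Psi(s_*)=\alpha$, and let $c_*=1/(8s_*^2)\approx0.594$.

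**Corollary 1.** *Assume (3), and let $f_0-\kappa T$ be affine for a fixed $\kappa\ge0$. Under (4),*

$$\mathrm{BP}_n\longrightarrow\max\Big\{0,\ \frac1{\sqrt8}-\Psi\big(s\sqrt{1+\kappa^2}\big)\Big\}\quad\text{in probability.}$$

*For each fixed $\delta\in(0,1)$, as $n,d\to\infty$,*

$$\Pr(\text{an L}_2\text{E exists})\longrightarrow\begin{cases}0&\text{if } n\le\{(1-\delta)c_*(1+\kappa^2)d\}^{d/4},\\[2pt] 1&\text{if } n\ge\{(1+\delta)c_*(1+\kappa^2)d\}^{d/4}.\end{cases}$$

*If $n\le\{(1-\delta)c_*d\}^{d/4}$, then with probability tending to one, $\inf h=-\infty$ simultaneously for all response vectors.*

Both results are proved in Section S5. The last assertion shows that no other regression function or noise distribution gives a lower threshold than the affine Gaussian model.

### 3.3 Consistency

Capping $\tau$ makes the objective bounded below, and a local algorithm may stop at a stationary point even when no minimizer exists. Neither device avoids the sample size requirement. We measure error by

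$$\mathrm{err}(\beta)=\frac1n\sum_{i=1}^n\min\{1,|\beta_i-f_0(X_i)|\}.$$

The truncation ensures that a lower bound cannot be caused by a few poorly fitted points.

**Theorem 2.** *Assume (3) and (4), with $\sup_d\operatorname{Var}f_0(X_1)<\infty$. Let $\tau$ range over a fixed interval that contains $1$ and is closed in $(0,\infty)$, possibly $(0,\infty)$ itself.*

*(a) If $s>0$, there is $c(s)>0$ such that, with probability tending to one, every stationary point with $\tau\in[1/2,2]$ has $\mathrm{err}(\beta)\ge c(s)$.*

*(b) If $s=0$, a global minimizer exists with probability tending to one, and $|\hat\tau-1|+\mathrm{err}(\hat\beta)\to0$ in probability, uniformly over global minimizers.*

The proof is in Section S6. The condition $s=0$ is the same as $n^{4/d}/d\to\infty$.

### 3.4 Geometric intuition

The shell $\{|T|\le s\}$ has probability about $\Psi(s)$. Squared norms within it differ by at most $s\sqrt{8d}$. Under (4), this is also the typical squared distance from a sample point to its nearest neighbor. In a slightly thinner shell, almost every sample point can therefore be separated from the others by a hyperplane. This gives the lower bound on $V_n$.

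The main work is to show that no other convex surface does better than a sphere. We cover space by circular cones just wide enough to contain exponentially many observations. Inside each cone we replace a given convex set by two halfspaces that contain it, and halfspaces obey a uniform law of large numbers there. The cost of the replacement is an average gap between a convex function and its tangent. Rotational symmetry and homogeneity let us compute this average, and asymptotically it is no larger than for a ball.

## 4 Examples

### 4.1 A million observations in thirty dimensions

The obstruction is present in moderate dimensions. Take $n=10^6$ standard Gaussian covariates in $\mathbb R^{30}$. Consider the shell $a\le\|x\|^2\le b$, where $a\approx24.48$ and $b\approx34.80$ are the quartiles of $\chi^2_{30}$.

A sample point $x$ in the shell is a vertex of the hull of the shell points unless another shell point $x'$ has $\langle x,x'\rangle\ge\|x\|^2$. In that case their angle is acute and has squared sine at most $1-a/b<0.3$. By the cap bound (5) below, the expected proportion of the sample lost in this way is at most

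$$\tfrac14\cdot n\cdot\tfrac12(0.3)^{29/2}<0.0033.$$

By Markov's inequality, the loss exceeds $0.13$ with probability below $0.026$. By Hoeffding's inequality, the shell holds at least $0.49n$ points except with probability $e^{-200}$. Hence $V_n\ge0.36n>\alpha n$ with probability at least $0.97$. On this event the L₂E does not exist, whatever the responses are.

When $I_n>\alpha n$, a cap $\tau\le\tau_{\max}$ largely determines the estimated precision. Comparing a global minimizer with an interpolating fit at $\tau_{\max}$ in (1) gives

$$\hat\tau\ge\frac{I_n/n-\alpha}{1-\alpha}\,\tau_{\max}.$$

### 4.2 Log-concave designs

**Proposition 2.** *There is a universal constant $c>0$ with the following property. Let the covariates be independent draws from any log-concave density on $\mathbb R^d$, and let $n\le(cd)^{d/4}$. With probability at least $0.9$, $V_n\ge n/2$, and so $\inf h=-\infty$ for every response vector.*

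The proof, in Section S7, uses the slicing and thin-shell theorems of Klartag and Lehec (2025a,b). The second of these is cited from a preprint. None of our other results depends on either.

### 4.3 Trimmed estimators

Theorem 1 is not tied to the loss in (1). Convex least trimmed squares that retains a fixed proportion $\gamma\in(0,1)$ of the observations has objective value zero exactly when $I_n\ge\lceil\gamma n\rceil$. In the model of Theorem 1, it therefore has the same kind of transition, with $c_*$ replaced by $1/[8\{\Psi^{-1}(\gamma)\}^2]$.

## 5 Discussion

For multivariate convex regression with Gaussian covariates, the framework of Chi and Chi (2022) needs a sample size that is superexponential in the dimension. A better solver cannot change this, since Corollary 1 describes the objective and Theorem 2(a) covers all its stationary points.

The failure of existence comes from robustness, as the least squares fit always exists. The inconsistency comes from the size of the cone $\mathcal C$. Indeed, the proof of Theorem 2(a), with $\psi(r)=r$, also bounds the mean squared error of least squares away from zero. Additional structure on the fit is thus the natural remedy.

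Our exact constants are limited to Gaussian designs and to affine or radial quadratic regression functions. We leave open the constants for other designs, the probability of existence at the threshold itself, and the limit of $\hat\tau$ above it.

## SUPPLEMENTARY MATERIAL

Throughout, $\lambda=\sqrt{1+\kappa^2}$. Subtracting an affine function from the responses does not change $I_n$, so in Sections S1–S4 we take $f_0=\kappa T$.

Let $P$ be the law of $(X,Y)$, where $X\sim N(0,\mathrm I_d)$ and $Y=\kappa T(X)+\varepsilon$. Let $P_n$ be the empirical measure of the data, and put $\pi(J)=\Pr(Y\in J)$. Write $X=R\Theta$, where $R=\|X\|$ and $\Theta$ is uniform on the unit sphere. Then $\Theta$ is independent of $(R,Y)$. Polytopes may be empty or have empty interior.

### S1 Caps and isolated points

For $0<\sigma<1$ and a unit vector $m$, let $p(\sigma)=\Pr\{\langle\Theta,m\rangle\ge\sqrt{1-\sigma^2}\}$. For $d\ge3$,

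$$\frac{\sigma^{d-1}}{2d}\le p(\sigma)\le\frac{\sigma^{d-1}}2.\tag{5}$$

To see this, put $a=(d-1)/2$. The variable $1-\langle\Theta,m\rangle^2$ has a $\mathrm{Beta}(a,1/2)$ distribution, so

$$p(\sigma)=\frac{\sigma^{2a}}{2B(a,1/2)}\int_0^1u^{a-1}(1-\sigma^2u)^{-1/2}\,du.$$

The integral lies between $1/a$ and $B(a,1/2)$, and $B(a,1/2)\le2$.

Call an index $i$ *$t$-isolated* if $\|X_i-X_j\|^2>t\sqrt{8d}$ for all $j\ne i$.

**Lemma 1.** *Fix $t>0$.*

*(a) Under (3) and (4) with $t<s$, the proportion of $t$-isolated indices tends to one in probability.*

*(b) For any covariates, the $t$-isolated points with $|T(X_i)|\le t$ are in convex position.*

*(c) For any covariates and any $u_i\in[-t,t]$, there is a convex function $g$ with $|g-T|\le t$ everywhere and $g(X_i)=T(X_i)+u_i$ at every $t$-isolated index.*

*Proof.* (a) Choose $\theta\in(t/s,1)$ and put $\sigma^2=(t/\theta)\sqrt{8/d}$, which is less than one for large $d$. Suppose $\|X_1\|^2\ge\theta d$ and $\|X_1-X_j\|^2\le t\sqrt{8d}$. Then the angle between $X_1$ and $X_j$ is acute and has sine at most $\sigma$. By (5), the probability that index $1$ is not isolated is at most

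$$\Pr(R^2<\theta d)+n\sigma^{d-1}=o(1)+\sigma^{-1}\Big(\frac{t}{\theta s_{n,d}}\Big)^{d/2}=o(1).$$

Markov's inequality gives the claim.

(b) For two such points, $\|X_j\|^2-\|X_i\|^2\le t\sqrt{8d}<\|X_i-X_j\|^2$. This rearranges to $\langle X_i,X_j\rangle<\|X_i\|^2$, so $X_i$ is a vertex.

(c) For each isolated $i$, the function

$$\ell_i(x)=T(x)-\frac{\|x-X_i\|^2}{\sqrt{2d}}+u_i$$

is affine and at most $T+t$. Let $g$ be the maximum of $T-t$ and these functions. At an isolated $X_j$ we have $\ell_j(X_j)=T(X_j)+u_j\ge T(X_j)-t$, while $\ell_i(X_j)<T(X_j)-t$ for $i\ne j$. ∎

### S2 Replacing a polytope by two halfspaces

Fix $t\in(0,\infty)$, and for large $d$ put

$$\sigma^2=t\sqrt{8/d},\qquad\rho=\sqrt{1-\sigma^2},\qquad\text{so that}\quad1-\rho=(1+o(1))\,t\sqrt{2/d}.\tag{6}$$

Given $\Theta$, draw $M$ uniformly from the unit vectors with $\langle\Theta,M\rangle\ge\rho$, independently of $(R,Y)$. Then $M$ is uniform on the sphere. By rotational symmetry,

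$$E[\Theta\mid M]=\bar\rho M\quad\text{for some constant }\bar\rho\in[\rho,1].\tag{7}$$

**Lemma 2.** *For every polytope $L$ there is a measurable map $m\mapsto H(m)$, where $H(m)\supset L$ is an intersection of at most two closed halfspaces, such that for every interval $J$,*

$$\Pr\{X\in H(M)\setminus L,\ Y\in J\}\le\pi(J)\Psi(\lambda t)+o(1).$$

*The $o(1)$ term does not depend on $L$ or $J$.*

We treat faces far from the origin by moving radially, and nearby faces by moving along normals. This division, and the translation argument in Step 3, are adapted from Nazarov's (2003) bound on Gaussian perimeter.

*Proof.* Write $L=\bigcap_k\{x:\langle\nu_k,x\rangle\le a_k\}$ with finitely many unit vectors $\nu_k$. Put $A=d^{1/16}$. If some $a_k<-A$, take $H(m)$ to be that halfspace, whose probability is at most $\Phi(-A)=o(1)$.

Otherwise write $L=L_1\cap L_2$. Here $L_1$ uses the *near* constraints, with $|a_k|\le A$, and $L_2$ uses the *far* constraints, with $a_k>A$. We will choose one constraint $H_j(m)$ from each group, using $\mathbb R^d$ if the group is empty, and set $H=H_1\cap H_2$. Since

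$$H\setminus L\subset(H_1\setminus L_1)\cup(H_2\setminus L_2),$$

we can treat the groups separately. Ties between maximizing indices are always resolved in favor of the smallest.

*Step 1: a radial bound.* Let $S=\sqrt{2d}\,(1-\sqrt d/R)$. Then $S-T(X)\to0$ in probability. Hence $(S,Y)$ converges in law to $(Z,\kappa Z+\varepsilon)$, where $Z$ is standard normal and independent of $\varepsilon$. The limit has a density, so the convergence is uniform over rectangles. Given $\kappa Z+\varepsilon$, the variable $Z$ is normal with variance $\lambda^{-2}$. Therefore, uniformly in $z\in\mathbb R$, $\ell\ge0$ and $J$,

$$\Pr\{S\in[z-\ell,z+\ell],\ Y\in J\}\le\pi(J)\Psi(\lambda\ell)+o(1).\tag{8}$$

*Step 2: far constraints.* Let $F(x)=\max_k\langle\nu_k/a_k,x\rangle$, with the maximum over far constraints. This function is positively homogeneous and $A^{-1}$-Lipschitz, and $L_2=\{F\le1\}$. Let $u(m)$ be the maximizing vector $\nu_k/a_k$ at $m$, and put $H_2(m)=\{x:\langle u(m),x\rangle\le1\}$. Define

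$$G=\langle u(M),\sqrt d\,\Theta\rangle,\qquad D=F(\sqrt d\,\Theta)-G\ge0,\qquad\mu=EF(\sqrt d\,\Theta)\ge0.$$

By (7), $EG=\bar\rho\,EF(\sqrt d\,M)=\bar\rho\mu$. Consequently

$$ED=(1-\bar\rho)\mu\le(1-\rho)\mu.\tag{9}$$

The event $X\in H_2(M)\setminus L_2$ is the event

$$G\le\sqrt d/R<G+D.\tag{10}$$

Given $(\Theta,M)$, it confines $S$ to an interval of half-length $\sqrt{d/2}\,D$. By (8), independence, and Jensen's inequality,

$$\Pr\{X\in H_2(M)\setminus L_2,\ Y\in J\}\le\pi(J)\,\Psi\big(\lambda\sqrt{d/2}\;ED\big)+o(1).$$

Put $\eta=A^{-1/2}$. If $\mu\le1+4\eta$, then (6) and (9) bound the right side by $\pi(J)\Psi(\lambda t)+o(1)$.

If $\mu>1+4\eta$, then (10) implies at least one of

$$\sqrt d/R>1+\eta,\qquad F(\sqrt d\,\Theta)<\mu-\eta,\qquad D\ge\mu-1-2\eta.$$

The first event has probability $o(1)$, because $\eta\sqrt d\to\infty$. The Poincaré inequality on the sphere gives $\operatorname{Var}F(\sqrt d\,\Theta)\le d/\{(d-1)A^2\}$, so the second has probability at most $2/A$. For the third, note that $\mu-1-2\eta\ge2\eta\mu/(1+4\eta)$. By (9) and Markov's inequality, its probability is at most $(1-\rho)(1+4\eta)/(2\eta)=o(1)$. Thus (10) has probability $o(1)$ in this case.

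*Step 3: near constraints.* It remains to show that $\Pr\{X\in H_1(M)\setminus L_1\}=o(1)$ for a suitable $H_1$.

Let $F_1(x)=\max_k(\langle\nu_k,x\rangle-a_k)$, with the maximum over near constraints. Let $k(x)$ be the maximizing index and $\nu(x)=\nu_{k(x)}$. Put $b=\bar\rho\,ER$, so that $E[X\mid M]=bM$. Let $H_1(m)$ be the constraint with index $k(bm)$. Define

$$G_1=\langle\nu(bM),X\rangle-a_{k(bM)},\qquad D_1=F_1(X)-G_1\ge0,\qquad\mu_1=EF_1(X)\ge-A.$$

The event of interest is $\{G_1\le0<F_1(X)\}$.

We have $EG_1=EF_1(bM)=EF_1(b\Theta)$. Evaluating the constraint $k(X)$ at $b\Theta$ gives

$$F_1(b\Theta)\ge F_1(X)-(1-b/R)\langle\nu(X),X\rangle.$$

Now $b=\sqrt d+O(1)$, $E(R-\sqrt d)^4=O(1)$ and $ER^{-4}=O(d^{-2})$. It follows that $E(1-b/R)^2=O(1/d)$. Also $|\langle\nu(X),X\rangle|\le|F_1(X)|+A$, and $\operatorname{Var}F_1(X)\le1$ by the Gaussian Poincaré inequality. The Cauchy–Schwarz inequality yields

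$$ED_1\le C(|\mu_1|+A)/\sqrt d,\tag{11}$$

where $C$ depends only on $t$.

If $\mu_1>A$, then

$$\Pr(G_1\le0)\le\Pr\{F_1(X)\le\mu_1/2\}+\Pr(D_1\ge\mu_1/2)\le\frac4{A^2}+\frac{4C}{\sqrt d}=o(1).$$

If $|\mu_1|\le A$, put $\delta=d^{-1/4}$ and $B=\{x:0<F_1(x)\le\delta\}$. By (11),

$$\Pr\{G_1\le0<F_1(X)\}\le\Pr(D_1>\delta)+\Pr(X\in B)\le2CAd^{-1/4}+\Pr(X\in B).$$

For $r\ge0$, the map $x\mapsto x+r\nu(x)$ increases the maximizing affine function by $r$ and every other one by at most $r$. It therefore preserves $k(x)$ and increases $F_1$ by exactly $r$. In particular, it is injective and is a translation on each cell $\{k(x)=k\}$.

On $B$ we have $\langle\nu(x),x\rangle\le A+1$. For $r\le1/(A+1)$, the Gaussian density at the image of $x\in B$ is thus at least $e^{-2}$ times the density at $x$. The images of $B$ for $r=0,\delta,2\delta,\dots$ are disjoint, and at least $1/\{\delta(A+1)\}$ of these values of $r$ are admissible. Hence

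$$\Pr(X\in B)\le e^2\delta(A+1)=o(1).\qquad∎$$

### S3 Uniform bounds over convex sets

We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal A$ be a suitably measurable class of subsets of a set $Q$, with VC dimension at most $v$, where $v\ge1$. The empirical measure $P_N$ of $N$ independent observations satisfies

$$E\sup_{B\in\mathcal A}|P_N(B)-P(B)|\le C\sqrt{vP(Q)/N}\tag{12}$$

for a universal $C$. Intersections of two halfspaces in $\mathbb R^d$ form such a class, with $v=O(d)$.

**Lemma 3.** *Assume (4) with $s<t<\infty$, and let $N=\lfloor n/d\rfloor$. For each fixed interval $J$,*

$$\sup_{L\text{ a polytope}}\{P_N(L\times J)-P(L\times J)\}\le\pi(J)\Psi(\lambda t)+o_P(1).$$

*Proof.* Take $\sigma$ and $\rho$ from (6). Let $p=p(\sigma)$ and $Q_m=\{x:\langle x,m\rangle\ge\rho\|x\|\}$. Write $dm$ for the uniform probability measure on the sphere. Each cone $Q_m$ has Gaussian measure $p$, and $\int1\{x\in Q_m\}\,dm=p$ for every $x\ne0$.

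With $H(m)\supset L$ from Lemma 2,

$$P_N(L\times J)\le\frac1p\int P_N\big((H(m)\cap Q_m)\times J\big)\,dm\le\Pr\{X\in H(M),\ Y\in J\}+W,$$

where

$$W=\frac1p\int\sup_H\big|(P_N-P)\big((H\cap Q_m)\times J\big)\big|\,dm.$$

The supremum is over all intersections of at most two halfspaces, so $W$ does not depend on $L$. By (12) and (5),

$$EW=O\Big(\sqrt{\frac d{Np}}\Big)=O\Big(\sqrt{\frac{d^3}{n\sigma^d}}\Big).$$

This tends to zero, because $n\sigma^d=(t/s_{n,d})^{d/2}$ grows at least exponentially. Lemma 2 bounds the remaining term. ∎

Lemma 3 controls deviations in one direction only. A separate bound in the other direction would double the constant. We avoid this loss with a sample compression argument of the kind introduced by Littlestone and Warmuth (1986).

**Lemma 4.** *Assume (4) with $s<\infty$. Fix $\delta>0$ and intervals $J_1,\dots,J_q$. With probability tending to one, the following holds. For all convex sets $K_1\subset\dots\subset K_q$, there are polytopes $L_1\subset\dots\subset L_q$ such that, for all $j$ and $k$,*

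$$-\delta\le P_n(K_k\times J_j)-P(L_k\times J_j)\le\pi(J_j)\Psi(\lambda s)+\delta.\tag{13}$$

*Proof.* Choose $t>s$ with $\Psi(\lambda t)\le\Psi(\lambda s)+\delta/3$, and let $N=\lfloor n/d\rfloor$. We identify two events of probability tending to one.

First, for an index set $B$ with $|B|\le N$, let $L_B=\operatorname{conv}\{X_i:i\in B\}$. The observations outside $B$ are independent of $L_B$. For large $d$, Hoeffding's inequality shows that

$$P_n(L_B\times J_j)\ge P(L_B\times J_j)-\delta\tag{14}$$

fails with probability at most $e^{-(n-N)\delta^2/2}$. There are at most $(en/N)^N=e^{o(n)}$ choices of $B$. So (14) holds for all $B$ and $j$ with probability tending to one.

Second, call an index set $\Sigma$ of size $N$ *good* if its empirical measure satisfies

$$P_\Sigma(L\times J_j)\le P(L\times J_j)+\pi(J_j)\Psi(\lambda t)+\delta/3$$

for all polytopes $L$ and all $j$. By Lemma 3, the expected proportion of sets that are not good tends to zero. So at least half of the sets are good with probability tending to one.

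Fix data in both events, and fix $K_1,\dots,K_q$. By Chebyshev's inequality for sampling without replacement, a uniformly chosen $\Sigma$ satisfies

$$|P_\Sigma(K_k\times J_j)-P_n(K_k\times J_j)|\le\delta/3\quad\text{for all }j,k\tag{15}$$

except with probability at most $9q^2/(4N\delta^2)$. For large $d$ this is below $1/2$, so some good $\Sigma$ satisfies (15).

Put $L_k=\operatorname{conv}\{X_i:i\in\Sigma,\ X_i\in K_k\}$. These polytopes are nested. Since $L_k\subset K_k$, (14) gives the left inequality of (13). Since $P_\Sigma(K_k\times J_j)=P_\Sigma(L_k\times J_j)$, goodness and (15) give the right inequality. ∎

### S4 Proof of Theorem 1

*Lower bounds.* We may assume $s>0$. Fix $0<t<s$. Lemma 1(a,b) and Chebyshev's inequality give $V_n/n\ge\Psi(t)-o_P(1)$. By (2), the same bound holds for $I_n/n$, which settles the case $\kappa=0$.

For $\kappa>0$, put

$$u_i=\frac{\kappa}{\lambda^2}y_i-T(X_i)=\frac{\kappa\varepsilon_i-T(X_i)}{\lambda^2}.$$

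These variables are independent and identically distributed, and they converge in law to $N(0,\lambda^{-2})$. Apply Lemma 1(c) to the $u_i$ truncated to $[-t,t]$. The convex function $(\lambda^2/\kappa)g$ equals $y_i$ at every isolated index with $|u_i|\le t$. Therefore $I_n/n\ge\Psi(\lambda t)-o_P(1)$. Now let $t\uparrow s$.

*Upper bounds.* We may assume $s<\infty$. Fix $\eta>0$, and choose

$$-\infty=z_0<z_1<\dots<z_{q-1}<z_q=\infty$$

with $z_1=-1/\eta$, $z_{q-1}=1/\eta$, and all finite gaps at most $\eta$. Let $J_j=(z_{j-1},z_j]\cap\mathbb R$. Work on the event of Lemma 4 with $\delta=\eta/q$.

For any convex $f$, the sets $K_j=\{f\le z_j\}$ are convex and nested. Take the corresponding $L_j$, and put $K_0=L_0=\emptyset$. If $f(X_i)=y_i\in J_j$, then $X_i\in K_j\setminus K_{j-1}$. By (13), the proportion of observations fitted exactly is at most

$$\sum_{j=1}^q\{P_n(K_j\times J_j)-P_n(K_{j-1}\times J_j)\}\le\Psi(\lambda s)+2\eta+\sum_{j=1}^qP\big((L_j\setminus L_{j-1})\times J_j\big).$$

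The sets $L_j\setminus L_{j-1}$ are disjoint, and the conditional density of $Y$ given $X$ is at most one. The bounded intervals therefore contribute at most $\eta$ to the last sum. The two unbounded intervals contribute at most $\Pr(|Y|\ge1/\eta)\le\lambda^2\eta^2$.

Since $\eta$ is arbitrary, $I_n/n\le\Psi(\lambda s)+o_P(1)$. Taking $\kappa=0$ and using (2) gives the upper bound on $V_n/n$. ∎

### S5 Proofs of Proposition 1 and Corollary 1

Because $\alpha$ is irrational, $\alpha n$ is never an integer. If $\beta$ fits more than $\alpha n$ responses exactly, then (1) shows that $h(\beta,\tau)\to-\infty$ as $\tau\to\infty$. Starting from a vector that fits $I_n$ responses, we reach this situation by replacing $\max\{0,\lceil\alpha n\rceil-I_n\}$ other responses by their fitted values.

Conversely, suppose $I_n+m<\alpha n$, and change at most $m$ responses. We bound the relevant values of $\tau$ uniformly over these changes.

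For each set $B$ of $I_n+1$ indices, the original subvector $y_B$ lies outside the closed projection of $\mathcal C$ onto $B$. Hence there is $\eta>0$ such that every $\beta\in\mathcal C$ has at most $I_n$ original residuals smaller than $\eta$ in absolute value. After the change, the average weight in (1) is at most

$$(I_n+m)/n+e^{-\tau^2\eta^2/2}.$$

So $h>0$ whenever $\tau$ exceeds some $\tau_1$ that depends only on the original data and $m$.

At $\beta=0$, the average weight is at least $(1-m/n)\exp(-\tau^2\max_iy_i^2/2)$, where the $y_i$ are the original responses. Since $1-m/n>1-\alpha>\alpha$, a small $\tau$ gives $\inf h\le-c$ for some $c>0$ that does not depend on the change. Also $h\ge-\tau$ everywhere. Every minimizing sequence therefore eventually has $\tau\in[c/2,\tau_1]$.

Pass to a subsequence along which $\tau$ converges and each coordinate of $\beta$ converges in $[-\infty,\infty]$. The finite limits lie in the corresponding projection of $\mathcal C$, so they extend to a vector in $\mathcal C$. The weights of the other coordinates tend to zero along the sequence, and they are positive at this extension. Thus the extension attains the infimum, and $m$ replacements do not cause breakdown. The case $m=0$ gives the existence statement. This proves Proposition 1.

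The limit of $\mathrm{BP}_n$ now follows from Theorem 1. For the other claims of Corollary 1, pass to subsequences satisfying (4). The two conditions on $n$ give $\lambda s>s_*$ and $\lambda s<s_*$, respectively, so Theorem 1 and Proposition 1 apply. Under the last condition, $s>s_*$. Then $V_n>\alpha n$ with probability tending to one, and (2) applies to all responses at once. ∎

### S6 Proof of Theorem 2

*(a)* Fix $0<t<\min(s,1)$. Take $g$ from Lemma 1(c) with $u_i=t\operatorname{sign}(\varepsilon_i)$, and put $v_i=g(X_i)$. Since $\mathcal C$ is a convex cone containing $v$, the direction $v$ is feasible at every $\beta\in\mathcal C$. With $\psi_\tau(r)=rw_\tau(r)$, stationarity implies

$$\frac1n\sum_i\psi_\tau(y_i-\beta_i)v_i\le0.\tag{16}$$

For $\tau\in[1/2,2]$, the function $\psi_\tau$ is odd, $1$-Lipschitz, and bounded by $2$. By Lemma 1(a,c), uniformly in these $\tau$,

$$\frac1n\sum_i\psi_\tau(\varepsilon_i)v_i=\frac1n\sum_i\psi_\tau(\varepsilon_i)T(X_i)+\frac tn\sum_i|\psi_\tau(\varepsilon_i)|+o_P(1).$$

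The first term on the right has mean zero and variance $O(1/n)$. It tends to zero uniformly in $\tau$, because $\psi_\tau(r)$ is Lipschitz in $\tau\in[1/2,2]$ uniformly in $r$. For the second term, $|\psi_\tau|\ge|\psi_2|$ and $E|\psi_2(\varepsilon)|=\sqrt{2/\pi}/5>1/7$.

So with probability tending to one, the left side is at least $t/7$ for all these $\tau$. Since $|v_i-T(X_i)|\le1$, we also have $n^{-1}\sum_iv_i^2\le9$ with probability tending to one. Finally,

$$|\psi_\tau(\varepsilon_i)-\psi_\tau(y_i-\beta_i)|\le4\min\{1,|\beta_i-f_0(X_i)|\}.$$

Subtracting (16) and applying the Cauchy–Schwarz inequality gives $t/7\le12\sqrt{\mathrm{err}(\beta)}$. We may take $c(s)=(t/84)^2$.

*(b)* Subtract a constant so that $Ef_0(X)=0$. Apply Lemma 4 to the pairs $(X_i,\varepsilon_i)$, with $\kappa=s=0$ and with the two intervals $J$ and $\mathbb R$. Since $X$ and $\varepsilon$ are independent, we obtain, for each fixed interval $J$,

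$$\sup_{K\text{ convex}}\Big|\frac1n\sum_i1_K(X_i)\{1_J(\varepsilon_i)-\Pr(\varepsilon\in J)\}\Big|=o_P(1).\tag{17}$$

For convex $f$, put $e_i=f(X_i)-f_0(X_i)$. Define

$$\bar w_\tau(e)=Ew_\tau(\varepsilon-e)=\frac1{\sqrt{1+\tau^2}}\exp\Big\{-\frac{\tau^2e^2}{2(1+\tau^2)}\Big\}.$$

We claim that

$$\sup_{f\text{ convex}}\ \sup_{1/3\le\tau\le3}\Big|\frac1n\sum_i\{w_\tau(\varepsilon_i-e_i)-\bar w_\tau(e_i)\}\Big|=o_P(1).\tag{18}$$

Because $|\partial w_\tau/\partial\tau|\le1/\tau$, it suffices to treat a fixed $\tau$. Given $\eta,B>0$, choose a finite linear combination $\varphi$ of indicators of half-open boxes in $\mathbb R^3$ such that

$$|\varphi(a,b,z)-w_\tau(z-a+b)|\le\eta+1\{|b|\ge B\}+1\{|z|\ge B\}.$$

This is possible because $w_\tau$ is uniformly continuous, takes values in $[0,1]$, and vanishes at infinity.

The indicator that $(f(x),f_0(x))$ lies in a half-open rectangle is a signed sum of four indicators of convex sets of the form $\{f\le a,\ f_0\le b\}$. By (17), the average of $\varphi(f(X_i),f_0(X_i),\varepsilon_i)$ therefore changes by $o_P(1)$, uniformly in $f$, when its third argument is integrated against the normal law. The variance bound on $f_0$ makes the total approximation error at most $2\eta+O(B^{-2})+o_P(1)$. Letting $\eta\to0$ and $B\to\infty$ proves (18).

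Write $\tilde h=\sqrt{\pi/2}\,h$. At the true fit with $\tau=1$, we have $\tilde h=-\alpha+o_P(1)$. For $\tau\le1/3$, we have $\tilde h\ge-1/3>-\alpha$. For $\tau\ge3$, monotonicity of the weights and (18) bound the average weight by $10^{-1/2}+o_P(1)$, and $10^{-1/2}<\alpha$. So with probability tending to one, only $\tau\in[1/3,3]$ is relevant. A minimizer then exists by the subsequence argument in Section S5.

Let $k(\tau)=\alpha\tau-\tau/\sqrt{1+\tau^2}$. This function is strictly convex, with minimum $k(1)=-\alpha$. By (18), every minimizer satisfies

$$k(\hat\tau)-k(1)+\frac{\hat\tau}{\sqrt{1+\hat\tau^2}}\cdot\frac1n\sum_i\Big[1-\exp\Big\{-\frac{\hat\tau^2\hat e_i^2}{2(1+\hat\tau^2)}\Big\}\Big]\le o_P(1),$$

where $\hat e_i=\hat\beta_i-f_0(X_i)$. Both $k(\hat\tau)-k(1)$ and the last term on the left are nonnegative. Hence $\hat\tau\to1$ and $n^{-1}\sum_i\min(1,\hat e_i^2)\to0$ in probability. The latter implies $\mathrm{err}(\hat\beta)\to0$. ∎

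### S7 Proof of Proposition 2

Convex position is affine invariant, so we may assume the covariates have mean zero and identity covariance. We use two facts about such log-concave vectors, in which $C$ is a universal constant.

- The density is bounded by $C^d$. This is the slicing theorem of Klartag and Lehec (2025a), in its equivalent form for log-concave densities (see Ball, 1988).
- $E(\|X_1\|^2-d)^2\le Cd$ (Klartag and Lehec, 2025b, Theorem 1.1).

By the second fact, there is a universal $t$ with $\Pr\{|T(X_1)|>t\}\le1/40$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. By the first fact, the probability that index $1$ is not $t$-isolated is at most

$$nC^d\big(2\pi et\sqrt{8/d}\big)^{d/2}\le(C_1\sqrt c)^{d/2}$$

for a universal $C_1$. A sufficiently small $c$ makes this at most $1/40$ for every $d$.

The expected proportion of indices that fail either condition is then at most $1/20$. By Markov's inequality, with probability at least $0.9$, at least half of the indices satisfy both. Lemma 1(b), inequality (2) and Proposition 1 complete the proof. ∎

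## References

Ambrus, G., and Bárány, I. (2009), "Longest convex chains," *Random Structures & Algorithms*, 35, 137–162.

Ball, K. (1988), "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Mathematica*, 88, 69–84.

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998), "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, 85, 549–559.

Bonnet, G., Chasapis, G., Grote, J., Temesvari, D., and Turchi, N. (2019), "Threshold phenomena for high-dimensional random polytopes," *Communications in Contemporary Mathematics*, 21; arXiv:1802.04089.

Candès, E. J., and Sur, P. (2020), "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," *The Annals of Statistics*, 48, 27–42.

Chen, X., Freilich, A., Servedio, R. A., and Sun, T. (2017), "Sample-based high-dimensional convexity testing," arXiv:1706.09362.

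Chi, J. T., and Chi, E. C. (2022), "A user-friendly computational framework for robust structured regression with the L₂ criterion," *Journal of Computational and Graphical Statistics*, 31; arXiv:2010.04133.

Klartag, B., and Lehec, J. (2025a), "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geometric and Functional Analysis*, 35.

Klartag, B., and Lehec, J. (2025b), "Thin-shell bounds via parallel coupling," arXiv:2507.15495.

Kur, G., Dagan, Y., and Rakhlin, A. (2019), "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. (2024), "Convex regression in multidimensions: Suboptimality of least squares estimators," *The Annals of Statistics*, 52.

Littlestone, N., and Warmuth, M. K. (1986), "Relating data compression and learnability," technical report, University of California, Santa Cruz.

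Liu, X., Chi, E. C., and Lange, K. (2023), "A sharper computational tool for L₂E regression," *Technometrics*, 65; arXiv:2203.02993.

Nazarov, F. (2003), "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, Springer, pp. 169–187.

Scott, D. W. (2001), "Parametric statistical modeling by minimum integrated square error," *Technometrics*, 43, 274–285.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.
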